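# Beyond Assisted Common Information: Splitting or Merging OLEs over Large Fields Costs Asymptotically a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prabhakaran and Prabhakaran bounded the efficiency of secure two-party sampling using the assisted residual information region, and gave an example built from oblivious transfer (OT) where the bound is tight. We ask how far it can be improved for oblivious linear evaluation (OLE), the arithmetic form of OT. For large $q$, one OLE over $\mathbb F_{q^n}$ and $n$ OLEs over $\mathbb F_q$ have almost the same region. The bound therefore allows almost lossless conversion in both directions.

We show that each direction loses asymptotically one half. This holds for all classical protocols between honest-but-curious parties, with unlimited interaction, amortization and vanishing error. For $q\ge 6n$, one OLE over $\mathbb F_{q^n}$ yields $n/2+O(\sqrt n)$ OLEs over $\mathbb F_q$, and producing one costs between $2n-4$ and $2n-1$ of them. Polynomial interpolation is thus asymptotically optimal both ways. We also show that an OLE over $\mathbb F_{2^n}$ yields at most $n/2+O(\sqrt{n\log n})$ bit-OTs, where the region allows $n-1$.

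## I. Introduction

A product in $\mathbb F_{q^n}$ can be computed from $2n-1$ products in $\mathbb F_q$, by evaluation and interpolation, when $q$ is large enough. Conversely, $\lceil n/2\rceil$ products in $\mathbb F_q$ fit inside one product in $\mathbb F_{q^n}$. Both identities give secure protocols for converting OLE correlations, which are additive shares of the product of two private field elements. Each wastes about half the entropy it is given. A secure protocol need not be an algebraic identity, however. It may be nonlinear, interact at length, mix many copies and occasionally fail. Can such a protocol avoid the waste?

The known general bounds do not rule this out. Wolf and Wullschleger [3] gave three entropic monotones, and Winkler and Wullschleger [4] developed statistical versions and applied them to OLE. Prabhakaran and Prabhakaran [1], [2] showed that these monotones are the axis intercepts of a monotone region, which they related to the Gray–Wyner region. The whole region let them prove that long string-OTs give no more bit-OTs than short ones do. It also underlies the bound of [5] on OT capacity. For the corresponding question about long and short OLEs over large fields, the region adds almost nothing to its intercepts (Proposition II.2).

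The factor two is known to be necessary in algebraic models. For bilinear algorithms, $2n-1$ products are needed by Winograd's theorem [6], which extends to many copies [7]. Packings in the other direction were developed in [8], [9], and Cheon and Lee [10] proved limits for polynomial packings. Biaggi, Draisma and Eggleston [11] proved a bound of one half for linear packings into many copies of a real division algebra. None of these results concerns arbitrary protocols.

In the first part of this paper we prove two inequalities for arbitrary protocols. One applies when the characteristic graph of the set up has no 4-cycle, and the other when that of the target has none. Each gains a factor approaching two over the entropy bound when the 4-cycle-free pair is much larger than the other pair. In the second part we apply them to OLE, where interpolation shows that the gain is the best possible.

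Several ingredients are borrowed. The use of 4-cycle-free graphs in the study of common information goes back to Muchnik [12]; see [13], [14] for recent work. The fact that conditional independence confines such a pair to a star is used for bit-OT in [1]. Our second proof uses Han's dual total correlation [15], and averages over erasure rates in the manner of priority encoding [16] and the area theorem [17].

## II. Preliminaries

Random variables are finite, logarithms are to base 2, and $H_2$ is the binary entropy function. Proofs are in the appendix.

### A. Secure Sampling

Alice and Bob hold $s$ independent copies $(\mathbf X,\mathbf Y)$ of a *set up* $(X,Y)$. They use private randomness and exchange messages, with transcript $T$. Their views $\hat X,\hat Y$ consist of their own samples, their own randomness and $T$. From these they compute outputs $\mathbf U$ and $\mathbf V$, each with $m$ coordinates.

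The protocol samples the *target* $(U,V)$ with error $\epsilon$ if $(\mathbf U,\mathbf V)$ is within total variation distance $\epsilon$ of $m$ independent copies of $(U,V)$, and
$$I(\hat X;\mathbf V|\mathbf U)\le\epsilon m,\qquad I(\hat Y;\mathbf U|\mathbf V)\le\epsilon m .$$
A rate $R$ is *achievable* if there is a sequence of protocols with $s\to\infty$, $m/s\to R$ and $\epsilon\to0$. The *efficiency* is the supremum of the achievable rates. The case $\epsilon=0$ is the perfect security of [1]. Simulation-based statistical security with vanishing error also implies our conditions, by continuity of conditional entropy.

### B. Assisted Residual Information Region

The region $\mathcal R_{\sf ACI}(X,Y)$ consists of the points of $\mathbb R_+^3$ that are coordinate-wise at least
$$\big(I(Y;Q|X),\ I(X;Q|Y),\ I(X;Y|Q)\big)$$
for some $Q$. It is called the region of tension in [2]. The *characteristic graph* of $(X,Y)$ is the bipartite graph joining $x$ to $y$ when $p_{X,Y}(x,y)>0$.

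**Proposition II.1** ([1], [2]).

(a) The region is closed and convex, and the regions of independent pairs add.

(b) Suppose two pairs on $\mathcal X\times\mathcal Y$ are within distance $\epsilon\le1/2$. Adding $2H_2(\epsilon)+\epsilon\log\max(|\mathcal X|,|\mathcal Y|)$ to each coordinate of a point in one region gives a point in the other.

(c) If the characteristic graph is connected and $(0,0,r)\in\mathcal R_{\sf ACI}(X,Y)$, then $r\ge I(X;Y)$.

The bound we shall improve is Theorem IV.1 of [1], extended to statistical security in [2]. It says that secure sampling at rate $R>0$ requires
$$\mathcal R_{\sf ACI}(X,Y)\subseteq R\cdot\mathcal R_{\sf ACI}(U,V).\tag{1}$$

### C. Oblivious Linear Evaluation

In the pair $\mathsf{OLE}_q$, Alice has $(x,a)$ and Bob has $(y,b)$, uniform in $\mathbb F_q^4$ subject to $a+b=xy$. For $q=2$ this is bit-OT, with messages $a,\ a+x$ and choice bit $y$. Both conditional entropies and the mutual information equal $\log q$. We write $\mathsf E(q\to q')$ for the efficiency with set up $\mathsf{OLE}_q$ and target $\mathsf{OLE}_{q'}$.

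Call a pair *square-free* if its characteristic graph has no 4-cycle. The graph of $\mathsf{OLE}_q$ is $q$-regular, connected and square-free, since two distinct values $(x,a),(x',a')$ have one common neighbour if $x\ne x'$ and none otherwise.

**Proposition II.2.** Let $\Sigma(c)=\{r\in\mathbb R_+^3:r_1+r_2+r_3\ge c\}$. Then
$$\Sigma(\log q)\subseteq\mathcal R_{\sf ACI}(\mathsf{OLE}_q)\subseteq\Sigma(\log q-1).$$

So (1) never gives an upper bound on $\mathsf E(q\to q')$ smaller than $(\log q-1)/\log q'$.

### D. Known Protocols

The interpolation identities, combined with Beaver's rerandomization [18], give the following standard bounds.

**Proposition II.3.** The following rates are achieved with perfect security.

- If $q\ge\lceil n/2\rceil$, then $\mathsf E(q^n\to q)\ge\lceil n/2\rceil$.
- If $q\ge2n-1$, then $\mathsf E(q\to q^n)\ge1/(2n-1)$.

## III. Two Bounds for Square-Free Pairs

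**Theorem III.1.** Let the set up $(X,Y)$ be square-free and let the target be $\mathsf{OLE}_q$. Every achievable rate $R$ satisfies, for all $0<\theta<2/3$,
$$(2-3\theta)\,R\log q\ \le\ I(X;Y)+\frac3\theta\log\frac q\theta .$$

The mutual information monotone gives only $R\log q\le I(X;Y)$. To gain the factor two, we resample Bob's view while keeping all but a small fraction of his outputs. The copies of the set up in which his sample stays the same turn out to say little about his outputs. In the other copies, his old and new samples together determine Alice's sample. The new view therefore tells him almost all of Alice's output. That information must come from the part of $I(X;Y)$ which the outputs did not use, so the unused part is about as large as the used part.

**Theorem III.2.** Let the target be a uniformly random edge of an $N$-regular bipartite graph without 4-cycles, $N\ge2$. Let the set up $(X,Y)$ be any pair whose characteristic graph has maximum degree $K$, and put $h=\max\{H(X|Y),H(Y|X)\}$. Every achievable rate $R>0$ satisfies
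$$2R\log N\ \le\ h\left(1+\frac{\log(eK/R)}{\log N}\right).$$

Here the intercepts of the region give $R\log N\le h$. For any fixed set up, the theorem halves this bound as $N\to\infty$.

For the proof, Alice discloses her samples in a random order and Bob discloses his in the reverse order. If Alice has disclosed some of the copies and Bob the rest, their views are independent. In each target copy, one of the two outputs is then essentially determined. So on one of the two sides, an output is determined by half time on average. We show that large outputs cannot be decoded much earlier, on average, than their total entropy permits.

Both proofs use a family of auxiliary variables tied to the individual copies. The region does not record this division into copies.

## IV. Cryptographic Application

The constants in $O(\cdot)$ below are absolute, and $n\ge2$.

**Corollary IV.1 (splitting).** For every prime power $q$,
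$$\mathsf E(q^n\to q)\le n/2+O(\sqrt{n\log n}).$$
If $q\ge n$, then
$$\lceil n/2\rceil\le\mathsf E(q^n\to q)\le n/2+O(\sqrt n).$$

The case $q=2$ limits the number of bit-OTs obtainable from an OLE over $\mathbb F_{2^n}$ to about $n/2$. The bound (1) allows $n-1$.

**Corollary IV.2 (merging).** For every prime power $q$,
$$\frac1{\mathsf E(q\to q^n)}\ \ge\ \frac{2n^2}{n+1+\log_q(6n)} .$$
If $q\ge6n$, the cost $1/\mathsf E(q\to q^n)$ lies between $2n-4$ and $2n-1$. If $q>(6n)^{n-1}$, it exceeds $2n-2$.

In the last range, amortization and statistical error together save less than one OLE per product. In particular, a perfectly secure protocol for a single product then needs the full $2n-1$ copies.

### A. A New Example

**Example IV.1.** Let $q\ge6n$. Let $P$ be one copy of $\mathsf{OLE}_{q^n}$, and let $P'$ consist of $n$ independent copies of $\mathsf{OLE}_q$. The two pairs have the same marginal and joint entropies. By Propositions II.1(a) and II.2, both regions lie between $\Sigma(n\log q)$ and $\Sigma(n\log q-n)$. Thus (1) permits the rate $1-1/\log q$ in each direction.

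By the corollaries, the true efficiencies are
$$P\to P':\ \ \tfrac12+O(n^{-1/2}),\qquad\qquad P'\to P:\ \ \tfrac12+O(n^{-1}),$$
and both are at least $1/2$. As $n\to\infty$, the bound (1) is therefore too large by a factor tending to exactly two in each direction.

We have not determined the lower-order terms. We also do not claim that the constant two is tight when $q$ stays fixed, as it does for bit-OT.

## Appendix

Fix a sequence of protocols achieving a rate $R>0$. The terms $o(\cdot)$ refer to this sequence, with all other parameters fixed. They are uniform in the indices and subsets that appear. We use three standard facts.

**(F1)** For every fixed $A\subseteq[s]$, the views are independent given
$$Q_A=(T,\mathbf X_A,\mathbf Y_{A^c}).$$
Indeed, the parties' samples and randomness are independent given $(\mathbf X_A,\mathbf Y_{A^c})$. The probability of a transcript is a product of one factor for each party, so conditioning on it preserves independence.

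**(F2)** Communication does not increase mutual information, so $I(\hat X;\hat Y|T)\le sI(X;Y)$.

**(F3)** In both theorems the target is a uniform edge of an $N$-regular square-free graph. Put $\ell=\log N$. By security and continuity of entropy,
$$H(\mathbf U|\hat Y)\ge m\ell-o(m),\qquad H(\mathbf V|\hat X)\ge m\ell-o(m).$$

We also use the following consequence of Gibbs' inequality, valid for $\lambda>0$:
$$H_2(p)\le p\log(1/\lambda)+\log(1+\lambda)\le p\log(1/\lambda)+\lambda\log e.\tag{2}$$

**Lemma A.1.** For a target as in (F3) and any $Q$, there is $p\in[0,1]$ such that
$$H(\mathbf U|\mathbf V,Q)\le m\big(H_2(p)+p\ell\big)+o(m),\tag{3}$$
$$pm\ell\le m\ell-H(\mathbf V|\mathbf U,Q)+I(\mathbf U;\mathbf V|Q)+o(m).\tag{4}$$
The error terms do not depend on $Q$, and are zero if $\epsilon=0$.

*Proof.* Let $\mathbf U^*$ be a conditionally independent copy of $\mathbf U$ given $(\mathbf V,Q)$. Let $p$ be the average of $p_i=\Pr[U_i\ne U_i^*]$. Except with probability $2\epsilon$, both $U_i$ and $U_i^*$ are neighbours of $V_i$. Hence
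$$H(U_i|V_i,U_i^*)\le H_2(p_i)+p_i\ell+o(1).$$
Since $H(\mathbf U|\mathbf V,Q)=H(\mathbf U|\mathbf V,Q,\mathbf U^*)$, summing over $i$ gives (3).

Two distinct neighbours determine $V_i$, so $H(V_i|U_i,U_i^*)\le(1-p_i)\ell+o(1)$. Therefore
$$H(\mathbf V|\mathbf U,Q)\le(1-p)m\ell+I(\mathbf V;\mathbf U^*|\mathbf U,Q)+o(m).$$
Finally, $I(\mathbf V;\mathbf U^*|\mathbf U,Q)\le I(\mathbf U,\mathbf V;\mathbf U^*|Q)=I(\mathbf U;\mathbf V|Q)$, which gives (4). ∎

### Proof of Proposition II.2

Let $(U,V)$ be $\mathsf{OLE}_q$. Taking $Q$ to be $V$, $U$ or a constant gives the three vertices of $\Sigma(\log q)$, and convexity gives the first inclusion. For the second, add (3) and (4) with $m=1$ and $\epsilon=0$:
$$H(U|V,Q)+H(V|U,Q)-I(U;V|Q)\le\log q+1.$$
The sum of the three coordinates is $2\log q$ minus the left side. ∎

### Proof of Proposition II.3

Given an OLE $((x,a),(y,b))$ and inputs $x^*,y^*$, the parties announce $x^*-x$ and $y^*-y$. Then $a+x^*(y^*-y)$ and $b+(x^*-x)y$ are uniform additive shares of $x^*y^*$. Each view is independent of the other party's input.

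Write $\mathbb F_{q^n}=\mathbb F_q[\xi]$, and let the parties choose their target inputs uniformly.

To merge, they regard these inputs as polynomials in $\xi$ of degree less than $n$, and share the products of their values at $2n-1$ points. Each party interpolates its shares and evaluates the result at $\xi$.

To split, each party interpolates its $\lceil n/2\rceil$ inputs by a polynomial of degree less than $\lceil n/2\rceil$, and evaluates it at $\xi$. They share the product of the two values. The product polynomial has degree less than $n$, so each party can read its share as a polynomial and evaluate it at the interpolation points.

In both cases the final map is linear and onto, so the outputs have the right law. A party's output is determined by its own input and the other party's output. That input is independent of the other party's view, which proves security. ∎

### Proof of Theorem III.1

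We first need an entropic form of hypercontractivity. Let $\kappa(z,z')$ be the probability that $z\in\mathbb F_q^m$ becomes $z'$ when each coordinate, independently with probability $\theta$, is replaced by a uniform symbol.

**Lemma A.2.** If $Z,Z'\in\mathbb F_q^m$ are exchangeable given $C$, then
$$m\log q-H(Z|C)\le\frac{2\log q}{\theta}\Big(\mathbb E[-\log\kappa(Z,Z')]-H(Z'|Z,C)\Big).$$

*Proof.* It suffices to show that every pair $(Z,Z')$ satisfies
$$2\,\mathbb E[-\log\kappa(Z,Z')]-H(Z'|Z)-H(Z|Z')\ge\frac{\theta}{2\log q}\big(2m\log q-H(Z)-H(Z')\big).\tag{5}$$

Let $m=1$. Write $\nu,\nu'$ for the marginals, and put $b=\sum_z\sqrt{\nu(z)/q}$ and $b'=\sum_z\sqrt{\nu'(z)/q}$. By the log-sum inequality, the left side of (5) is at least
$$-2\log\sum_{z,z'}\sqrt{\nu(z)}\,\kappa(z,z')\sqrt{\nu'(z')}\ \ge\ -2\log(1-\theta+\theta bb')\ \ge\ \theta(2-b^2-b'^2)\log e.$$
The logarithmic Sobolev inequality for the uniform law on $q$ points [19] states that $\mathbb E[f^2\ln f^2]\le c_q\operatorname{Var}f$ when $\mathbb Ef^2=1$. Here $c_2=2$ and $c_q=\ln(q-1)/(1-2/q)$ for $q>2$, so $c_q\le2\log q$. With $f=\sqrt{q\nu}$ it gives
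$$\log q-H(Z)\le2\log q\,(1-b^2)\log e,$$
and likewise for $Z'$. This proves (5) for $m=1$.

For general $m$, apply this case to $(Z_i,Z_i')$ given $W_i=(Z_{<i},Z'_{<i})$ and sum over $i$. Then use $H(Z'|Z)\le\sum_iH(Z_i'|Z_i,W_i)$ and $\sum_iH(Z_i|W_i)\le H(Z)$, together with their mirror images. ∎

We now prove the theorem. Here $\ell=\log q$.

*Step 1: the transcript is almost independent of $\mathbf V$.* The point
$$\big(I(\mathbf V;T|\mathbf U),\ I(\mathbf U;T|\mathbf V),\ I(\mathbf U;\mathbf V|T)\big)$$
lies in $\mathcal R_{\sf ACI}(\mathbf U,\mathbf V)$, and its first two coordinates are $o(m)$. Divide by $m$. By Proposition II.1(a) and (b), every limit point lies in $\mathcal R_{\sf ACI}(\mathsf{OLE}_q)$. Part (c) then gives $I(\mathbf U;\mathbf V|T)\ge m\ell-o(m)$. Hence
$$I(\mathbf V;T)=I(\mathbf V;T|\mathbf U)+I(\mathbf U;\mathbf V)-I(\mathbf U;\mathbf V|T)=o(m).\tag{6}$$

*Step 2: resampling.* Let $B\subseteq[m]$ contain each index with probability $1-\theta$, independently of everything else. By continuity of entropy,
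$$H(\mathbf V_B|B)\ge2(1-\theta)m\ell-o(m),\qquad H(\mathbf V_B|\mathbf U,B)\le(1-\theta)m\ell+o(m).\tag{7}$$
Let $\hat Y'$ be a conditionally independent copy of $\hat Y$ given $(\hat X,B,\mathbf V_B)$. Denote its samples and outputs by $\mathbf Y'$ and $\mathbf V'$. It has the same transcript $T$, and $\mathbf V'_B=\mathbf V_B$. Define
$$E=\{j\in[s]:Y_j=Y_j'\},\qquad Q=(E,T,\mathbf X_{E^c},\mathbf Y_E).$$
We estimate the three quantities that occur in Lemma A.1.

*Step 3: $Q$ tells Bob a great deal.* For $j\notin E$, the value $X_j$ is the only common neighbour of $Y_j$ and $Y_j'$. So $Q$ is a function of $(\hat Y,\hat Y')$, and
$$H(\mathbf U|\mathbf V,Q)\ge H(\mathbf U|\hat Y,\hat Y',B)\ge H(\mathbf U|\hat Y)-I(\hat X;\hat Y'|\hat Y,B).$$
Put $W=(B,T,\mathbf V_B)$, which is a function of $(\hat Y,B)$. Since $\hat Y$ and $\hat Y'$ are i.i.d. given $(\hat X,W)$,
$$I(\hat X;\hat Y'|\hat Y,B)\le I(\hat X,\hat Y;\hat Y'|W)=I(\hat X;\hat Y|W)=I(\hat X;\hat Y|T)-I(\hat X;\mathbf V_B|T,B).$$
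By (6) and (7),
$$I(\hat X;\mathbf V_B|T,B)\ge H(\mathbf V_B|B)-I(\mathbf V;T)-H(\mathbf V_B|\mathbf U,B)\ge(1-\theta)m\ell-o(m).$$
With (F2) and (F3) we obtain
$$H(\mathbf U|\mathbf V,Q)\ge(2-\theta)m\ell-sI(X;Y)-o(m).\tag{8}$$

*Step 4: $Q$ leaves little dependence.* Fix $S\subseteq[s]$ and a value $w$. Given $Q_{S^c}=w$, the views have a product law, by (F1). Conditioning also on $E=S$ gives a law whose divergence from this product is at most $-\log\Pr[E=S|Q_{S^c}=w]$. Mutual information is the least divergence from a product law. So Jensen's inequality gives
$$I(\mathbf U;\mathbf V|Q)\le\sum_{S,w}\Pr[E=S,Q_{S^c}=w]\log\frac{\Pr[Q_{S^c}=w]}{\Pr[E=S,Q_{S^c}=w]}\le\log2^s=s.\tag{9}$$

*Step 5: $Q$ tells Alice little.* Let $Z,Z'\in\mathbb F_q^m$ list the $y$-components of $\mathbf V,\mathbf V'$. They are exchangeable given $C=(\hat X,E,\mathbf Y_E)$.

The bracket in Lemma A.2 is the conditional divergence of $Z'$ from $\kappa(Z,\cdot)$, given $(Z,C)$. The law $\kappa(Z,\cdot)$ is obtained by drawing $B$, keeping $Z_B$, and choosing the other coordinates uniformly. Including $B$ can only increase the divergence, so the bracket is at most
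$$H(B)+\theta m\ell-H(B,Z'|Z,C).$$
Now $(Z,C)$ is a function of $(\hat X,\hat Y,E)$, and $H(E)\le s$. Thus
$$H(B,Z'|Z,C)\ge H(B,Z'|\hat X,\hat Y)-s=H(B)+H(Z|\hat X,B,\mathbf V_B)-s.$$
Security gives $H(Z|\hat X)\ge m\ell-o(m)$. With (7), it follows that
$$H(Z|\hat X,B,\mathbf V_B)\ge H(Z|\hat X)-H(\mathbf V_B|\mathbf U,B)\ge\theta m\ell-o(m).$$
The bracket is therefore at most $s+o(m)$. Since $(\mathbf U,Q)$ is a function of $C$, Lemma A.2 yields
$$H(\mathbf V|\mathbf U,Q)\ge H(Z|C)\ge m\ell-2s\ell/\theta-o(m).\tag{10}$$

*Step 6: conclusion.* Substituting (9) and (10) into (4) gives $pm\le3s/\theta+o(m)$. By (3), and (2) with $\lambda=\theta$,
$$H(\mathbf U|\mathbf V,Q)\le\frac{3s}\theta\log\frac q\theta+\theta m\log e+o(m).$$
Compare this with (8), use $\log e\le2\ell$, divide by $s$ and take the limit. ∎

### Proof of Theorem III.2

We shall decode outputs by a randomized rule that reacts only weakly to small changes in a posterior. Two lemmas provide this rule. For probability laws $P,P'$, write $\operatorname{BC}(P,P')=\sum_d\sqrt{P(d)P'(d)}$.

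**Lemma A.3.** Let $Z$ take at most $K$ values, and let $D$ have law $P_z$ given $Z=z$. Let $P_0$ be any law, and put $\eta=1-\mathbb E\operatorname{BC}(P_Z,P_0)^2$. For $0<\lambda\le K$,
$$I(Z;D)\le\eta\log(K/\lambda)+\lambda\log e.$$

*Proof.* Consider the unit vectors $\psi_z=(\sqrt{P_z(d)})_d$ and the matrix $M=\mathbb E\,\psi_Z\psi_Z^{\mathsf T}$. Holevo's bound for pure states [20] says that $I(Z;D)$ is at most the entropy of the eigenvalues of $M$. The rank of $M$ is at most $K$. Testing against $\sqrt{P_0}$ shows that its largest eigenvalue is $1-\eta'$ for some $\eta'\le\eta$. The entropy is thus at most $H_2(\eta')+\eta'\log K$, and (2) applies. ∎

**Lemma A.4.** For $0<\delta<1/2$ there are a continuous $w:[0,1]\to[0,1]$ and a differentiable convex $\Phi:[0,1]\to\mathbb R$ with the following properties.

(i) $w=0$ on $[0,1-\delta]$, and $w(1)=1$.

(ii) $\Phi(0)=0$, $\Phi(1)\le1+\delta$, and $w\le\Phi$.

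(iii) For all $p,p'\in[0,1]$,
$$1-\operatorname{BC}\big(\operatorname{Ber}(w(p)),\operatorname{Ber}(w(p'))\big)^2\le\Phi(p')-\Phi(p)-\Phi'(p)(p'-p).$$

*Proof.* Put $\gamma=1+\delta/2$ and $\beta=\delta/4$. The solution of $\alpha'=\gamma/\max(\sin2\alpha,\beta)$ goes from $0$ to $\pi/2$ in time at most $(1+\pi\beta/2)/\gamma<1$. Shift it so that $\alpha(1)=\pi/2$, and extend it by zero on an initial interval $[0,x_0]$, where $x_0>0$. Then $\alpha$ is $c$-Lipschitz with $c=\gamma/\beta$, and $\sin^2\alpha$ is $\gamma$-Lipschitz.

Choose $L$ so large that $\ln(1/\delta)/L\le x_0$ and $2c^2/L\le\delta/2$. Define
$$x(p)=-\tfrac1L\ln\big(1-(1-e^{-L})p\big),\qquad w(p)=\sin^2\alpha(x(p)),\qquad\Phi(p)=(\gamma+2c^2/L)\,x(p).$$
The function $x$ is convex and increasing, with $x(0)=0$, $x(1)=1$ and $x(1-\delta)\le x_0$. This gives (i) and (ii).

For (iii), let $\Delta=x(p')-x(p)$, which we may assume is nonzero. The left side equals $\sin^2(\alpha_2-\alpha_1)$, where $\alpha_1=\alpha(x(p))$ and $\alpha_2=\alpha(x(p'))$. For angles in $[0,\pi/2]$ we have $\sin^2(\alpha_2-\alpha_1)\le|\sin^2\alpha_2-\sin^2\alpha_1|$. So the left side is at most $\min(\gamma|\Delta|,c^2\Delta^2)$.

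On the other hand, $e^{-z}-1+z\ge z^2/(2+|z|)$ for all real $z$. Hence
$$x(p')-x(p)-x'(p)(p'-p)=\frac{e^{-L\Delta}-1+L\Delta}{L}\ge\Big(\frac1{|\Delta|}+\frac2{L\Delta^2}\Big)^{-1}.$$
The ratio of these two bounds is at most $\gamma+2c^2/L$. ∎

We now prove the theorem, with $\ell=\log N$.

*Step 1: the entropy of Alice's samples.* Apply Lemma A.1 with $Q=(T,\mathbf X)$. By (F1), $I(\mathbf U;\mathbf V|Q)=0$. By (F3), $H(\mathbf V|\mathbf U,Q)\ge m\ell-o(m)$. So (4) gives $p=o(1)$, and (3) gives $H(\mathbf U|\mathbf V,T,\mathbf X)=o(m)$. Consequently
$$F:=H(\mathbf X|\hat Y)\ge H(\mathbf U|\hat Y)-H(\mathbf U|\mathbf X,\hat Y)\ge m\ell-o(m).\tag{11}$$
As $F\le sh\le s\log K$, we have $h>0$ and $R\le K$. Put $\rho=R\ell/h$. The theorem is immediate if $\rho\le1/2$, so assume $\rho>1/2$.

*Step 2: the decoder.* Fix $\delta$, and take $w,\Phi$ from Lemma A.4. For $A\subseteq[s]$, let
$$\pi_i^A(u)=\Pr[U_i=u\mid\hat Y,\mathbf X_A].$$
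Given $(\hat Y,\mathbf X_A)$, draw independent bits $D^A_{i,u}$ with means $w(\pi_i^A(u))$, and call the whole array $D^A$. For each $i$, at most one of these bits is 1. If there is one, we say that $U_i$ is *decoded* as the corresponding $u$. The probability that $U_i$ is decoded wrongly is at most $\delta$.

Let $j_1,\dots,j_s$ be an independent, uniformly random ordering of $[s]$, and put $A_k=\{j_1,\dots,j_k\}$. All averages below include this ordering. Let $d_k$ be the expected fraction of the $U_i$ decoded from $A_k$, and put
$$t=1-\frac1{s+1}\sum_{k=0}^sd_k .$$
Define $d_k'$ and $t'$ in the same way with the parties exchanged.

*Step 3: one side is decoded.* Fix $A$ and $i$. Given $Q_A$, the outputs $U_i$ and $V_i$ are independent, with laws $\mu$ and $\mu'$, say. By (F1), $\mu=\pi_i^A$, and $\mu'$ is the posterior of $V_i$ given $(\hat X,\mathbf Y_{A^c})$.

Draw two samples from $\mu$ and two from $\mu'$, independently given $Q_A$. Except with overall probability $4\epsilon$, all four pairs are edges. There is no 4-cycle, so in that case the two samples on one of the sides coincide. It follows that
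$$\mathbb E\big[(1-\max\mu)(1-\max\mu')\big]\le4\epsilon.$$
Since $w$ is continuous and $w(1)=1$, we get $d_k+d'_{s-k}\ge1-o(1)$. Therefore
$$t+t'\le1+o(1).\tag{12}$$

*Step 4: decoding conveys information.* Let $d_A$ be the expected fraction decoded from a fixed set $A$. Unless $U_i$ is correctly decoded, we can describe it as a neighbour of $V_i$, except with probability $\epsilon$. Thus
$$H(\mathbf U|D^A,\hat Y)\le m\big((1-d_A+\delta)\ell+H_2(\delta)\big)+o(m).$$
By (F3) and data processing,
$$I(\mathbf X_A;D^A|\hat Y)\ge I(\mathbf U;D^A|\hat Y)\ge m\big((d_A-\delta)\ell-H_2(\delta)\big)-o(m).\tag{13}$$

For an upper bound, use $H(\mathbf X_A|D^A,\hat Y)\ge\sum_{j\in A}H(X_j|\mathbf X_{A\setminus j},D^A,\hat Y)$. It gives
$$I(\mathbf X_A;D^A|\hat Y)\le H(\mathbf X_A|\hat Y)-\sum_{j\in A}H(X_j|\mathbf X_{A\setminus j},\hat Y)+\sum_{j\in A}I(X_j;D^A|\mathbf X_{A\setminus j},\hat Y).$$
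Let $f_k$ be the average of $H(\mathbf X_{A_k}|\hat Y)$, and put $g_k=f_k-f_{k-1}$. Let $J_k$ be the average of $I(X_{j_k};D^{A_k}|\mathbf X_{A_{k-1}},\hat Y)$. Averaging over sets of size $k$ and using (13), we obtain
$$m\big((d_k-\delta)\ell-H_2(\delta)\big)-o(m)\le(f_k-kg_k)+kJ_k.\tag{14}$$
We sum the two terms on the right separately.

*Step 5: the first term.* We have $f_0=0$, $f_s=F$ and $0\le g_k\le h$. Hence
$$F^2=\sum_kg_k(f_k+f_{k-1})\le h\sum_k(2k-1)g_k,$$
and so
$$\sum_{k=1}^s(f_k-kg_k)=sF-\sum_k(2k-1)g_k\le sF-F^2/h.$$
By (11), $F/(sh)\ge\rho-o(1)$. The function $x(1-x)$ decreases for $x\ge1/2$, and $\rho>1/2$. Therefore
$$\frac1{sm}\sum_{k=1}^s(f_k-kg_k)\le(1-\rho)\ell+o(1).\tag{15}$$

*Step 6: the second term.* Put
$$\Phi_k=\frac1m\sum_{i,u}\mathbb E\,\Phi\big(\pi_i^{A_k}(u)\big).$$
By Lemma A.4(ii) and convexity, $d_k\le\Phi_k\le1+\delta$.

Condition on the ordering and on $(\hat Y,\mathbf X_{A_{k-1}})$. Then $X_{j_k}$ takes at most $K$ values. Apply Lemma A.3 with $\lambda=R$, taking for $P_0$ the conditional law of $D^{A_{k-1}}$. The coefficient $\operatorname{BC}$ is multiplicative over independent bits, and $1-\prod b_r^2\le\sum(1-b_r^2)$ for $b_r\in[0,1]$. So Lemma A.4(iii) may be summed over $(i,u)$. Its linear terms have mean zero, because posteriors form a martingale. This gives
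$$J_k\le m(\Phi_k-\Phi_{k-1})\log(K/R)+R\log e.$$
Summation by parts gives
$$\sum_{k=1}^sk(\Phi_k-\Phi_{k-1})=s\Phi_s-\sum_{k<s}\Phi_k\le s\big(t+\delta+o(1)\big).$$
Since $m/s\to R$, we conclude that
$$\frac1{sm}\sum_{k=1}^skJ_k\le(t+\delta)\log(K/R)+\tfrac12\log e+o(1).\tag{16}$$

*Step 7: conclusion.* Sum (14) over $k$, divide by $sm$, and use (15) and (16). The result is
$$\rho\ell\le(t+\delta)\big(\ell+\log(K/R)\big)+\tfrac12\log e+H_2(\delta)+o(1).$$
The same inequality holds with $t'$ in place of $t$. Add the two and use (12). Taking the limit along the sequence, and then letting $\delta\to0$, gives
$$2\rho\ell\le\ell+\log(eK/R),$$
which is the theorem. ∎

### Proof of Corollary IV.1

Apply Theorem III.1 with $I(X;Y)=n\log q$. It gives
$$R\le\frac{n+(3/\theta)\big(1+\log_q(1/\theta)\big)}{2-3\theta}.$$
For large $n$, take $\theta=\sqrt{(\log n)/n}$ in general, and $\theta=n^{-1/2}$ when $q\ge n$. For bounded $n$, take $\theta=1/3$. The lower bound is Proposition II.3. ∎

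### Proof of Corollary IV.2

The first inequality is clear for rates $R<1/(2n)$. Otherwise, apply Theorem III.2 with $N=q^n$, $K=q$ and $h=\log q$. Since $eK/R\le6nq$,
$$2Rn\le1+\frac{1+\log_q(6n)}n,$$
which proves it.

Put $y=1+\log_q(6n)$. We have $2n^2/(n+y)\ge2n-2y$, and $y\le2$ when $q\ge6n$. If $q>(6n)^{n-1}$, then $y<n/(n-1)$, and so $2n^2/(n+y)>2n-2$. The upper bound $2n-1$ is Proposition II.3. ∎
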